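# AN EXACT CRITERION FOR CONVERGENCE OF NEAREST NEIGHBOR SELECTIVE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,k')$-rule outputs a label when $k'$ of the $k$ nearest training points carry it, and abstains otherwise. Kumar and Dasgupta proved that its risks vanish almost surely under the Lebesgue differentiation condition, when $k/n\to0$ and $k/\log n\to\infty$. We give a necessary and sufficient condition for this conclusion, for every separable metric measure space and every sequence with $k\to\infty$ and $k/n\to0$. It follows that, under Lebesgue differentiation, $k\ge c\log\log n$ suffices for any $c>0$, and that this order is optimal. The risks have exponential tails exactly when the space differentiates $L\log L$ in measure.

## 1. Introduction

When mistakes are costly, a classifier should be allowed to decline the cases it finds ambiguous. This is *selective classification*. One of the oldest ways to do it is to poll the nearest neighbors of the query and answer only if a large majority agrees. We determine exactly when this procedure converges almost surely to the ideal one.

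Instances lie in a separable metric space $(\mathcal X,\rho)$ with a Borel probability measure $\mu$. Labels lie in a countable set $\mathcal Y\supseteq\{1,2\}$, and $\eta_y(x)=P(Y=y\mid X=x)$. Let $\ell(x)$ be the first most likely label and put $\eta^*(x)=\eta_{\ell(x)}(x)$. Fix a rejection threshold $\tau\in(1/2,1)$. The ideal classifier outputs $\ell(x)$ where $\eta^*(x)\ge\tau$ and abstains, written "?", elsewhere.

> **Algorithm 1: the $(k,k')$-rule with $k'=\lceil\tau k\rceil$.** On a query $x$:
>
> 1. Select the $k$ training points closest to $x$, breaking distance ties uniformly at random.
> 2. If some label occurs at least $\tau k$ times among them, output it. Otherwise output "?".

Following Kumar and Dasgupta [14], we assess a classifier $g$ by three risk functionals:

$$
\begin{aligned}
\textbf{(error)}\quad&\mathcal R_e(g)=\Pr[g(X)\notin\{?,\ell(X)\}],\\
\textbf{(type 1 abstention)}\quad&\mathcal R_a^1(g)=\Pr[\eta^*(X)\ge\tau,\ g(X)=?],\\
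\textbf{(type 2 abstention)}\quad&\mathcal R_a^2(g)=\Pr[\eta^*(X)<\tau,\ g(X)\ne?].
\end{aligned}
$$

Write $\mathcal R$ for their sum, and $g_n$ for Algorithm 1 with $n$ training points and $k=k_n$.

The main theorem of [14] (Theorems 3.2 and 3.3 there) gives $\mathcal R(g_n)\to0$ almost surely if the Lebesgue differentiation condition holds, $k_n/n\to0$ and $k_n/\log n\to\infty$. Its proof also uses $\mu(\eta^*=\tau)=0$. We call such an $\eta$ *regular*. Our results are as follows.

I. *An exact criterion.* For any space and any sequence with $k_n\to\infty$ and $k_n/n\to0$, almost sure convergence for all regular $\eta$ is equivalent to a weak differentiation property together with a series test (Theorem 3.2).

II. *The optimal number of neighbors.* Under Lebesgue differentiation, $k_n/\log n\to\infty$ can be relaxed to $\liminf k_n/\log\log n>0$. Every nondecreasing sequence violating this condition fails on some compact space with Lebesgue differentiation (Theorem 3.3).

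III. *Exponential convergence.* Tail bounds $e^{-cn}$ hold, however slowly $k_n\to\infty$, if and only if neighborhoods of small mass differentiate $L\log L$ in measure (Theorem 3.4).

IV. *The remaining hypotheses.* A high enough rejection threshold removes wrong predictions even when differentiation partly fails, and we locate the critical threshold (Theorem 3.5). Regularity cannot be dropped for any learning rule (Proposition 3.6).

V. *Finite-sample bounds.* The criterion comes from upper and lower tail bounds governed by the same geometric quantity (Theorems 4.1 and 4.2).

### 1.1. Background and Related Work

**Selective classification.** The ideal classifier is due to Chow [5], and Hellman [12] analyzed the $(k,k')$-rule under continuity assumptions. Plug-in and surrogate-loss methods are treated in [13, 2]. The closest work is [14], which also gives margin rates and studies an adaptive rule based on [1]. We address only its consistency theorem for the $(k,k')$-rule. The difficulty caused by level sets of positive mass is familiar from density estimation [21].

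**Nearest neighbor classification.** In $\mathbb R^d$, Devroye, Györfi, Krzyżak and Lugosi [8] obtained strong consistency and exponential tails from $k_n\to\infty$ and $k_n/n\to0$. Kumari and Pestov [15] extended strong consistency to spaces of $\sigma$-finite Nagata dimension without distance ties, and to ultrametric spaces with ties. These proofs use covering properties of the metric.

Under differentiation alone, weak consistency is due to Cérou and Guyader [3], with a correction recorded in [19]. Chaudhuri and Dasgupta [4] proved strong consistency when $k_n/\log n\to\infty$, which is the weakest growth condition we know of in that generality. Pestov [19] characterized the complete separable spaces in which weak consistency holds for all measures. Györfi, Pestov, Walk and Weiss [10] give criteria for mean squared consistency for a fixed measure. Neither of these last two results concerns almost sure convergence.

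An iterated logarithm already appears in Devroye's work [7] on *pointwise* almost sure convergence in $\mathbb R^d$, where the relevant condition is $k_n/\log\log n\to\infty$. Our threshold concerns integrated risks, and any positive multiple of $\log\log n$ meets it.

**Techniques.** Comparing the vote with a neighborhood of fixed mass follows [8], and our treatment of ties is close to [4]. The function $h$ in Appendix A is a weighted version of the fixed-mass selection density of [10]. We choose its weight by a minimax argument in the style of Nikishin–Maurey factorization [18, 17], and then use Yurinskii's martingale decomposition [23]. The lower bound uses the usual change of measure from large deviations. Our examples are in the spirit of Preiss [20], and the use of Baire category to rule out estimators comes from [16, 6].

## 2. Preliminaries

The training pairs $(X_i,Y_i)$, $i\ge1$, are i.i.d. from $P$, and $\mathbb P,\mathbb E$ refer to them. Closed and open balls are $B(x,r)$ and $B^\circ(x,r)$. By separability, the support of $\mu$ has measure one. Unmarked integrals are with respect to $\mu$, and all sets and functions are Borel.

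A sequence of integers $1\le k_n\le n$ is *admissible* if $k_n\to\infty$ and $p_n:=k_n/n\to0$. We write $I_j=\{n:2^j\le n<2^{j+1}\}$.

### 2.1. Empirical estimates

Each query $X$ comes with independent uniform priorities $V_1,V_2,\dots\in[0,1]$. Training points are ordered lexicographically by $(\rho(X,X_i),V_i)$. Let $\hat\eta_y$ be the frequency of label $y$ among the first $k$.

We write $\Pr_Q,\mathbb E_Q$ for averages over $(X,V_1,V_2,\dots)$ with the sample fixed. The risks are computed under $\Pr_Q$, so ties are broken afresh for each query. This convention matters for slowly growing $k_n$: with priorities drawn once for all queries, strong consistency can fail even on a one-point space [15].

We call the rule *strongly consistent* on $(\mathcal X,\rho,\mu)$ if $\mathcal R(g_n)\to0$ almost surely for every regular $\eta$.

### 2.2. Neighborhoods of prescribed mass

Define

$$W(x,z,v)=(1-v)\,\mu\big(B^\circ(x,\rho(x,z))\big)+v\,\mu\big(B(x,\rho(x,z))\big),\qquad W_i=W(X,X_i,V_i).$$

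Given $X=x$, the $W_i$ are i.i.d. uniform on $[0,1]$; this is the randomized probability integral transform [22]. They are nondecreasing along the neighbor order. Hence, for every $q$,

$$\text{one of the sets }\{i\le n:W_i\le q\}\text{ and }\{k\text{ nearest neighbors}\}\text{ contains the other.}\tag{1}$$

For $0<p\le1$ put

$$w_p(x,z)=\Pr[W(x,z,V_1)\le p],\qquad T_pf(x)=\frac1p\int w_p(x,z)f(z)\,d\mu(z).$$

Thus $T_pf(x)$ averages $f$ over the mass $p$ closest to $x$. Since $T_p1=1$ and $w_p$ increases with $p$, for $q\le p$ we have

$$T_pf\ge\tfrac qp\,T_qf\quad(f\ge0),\qquad |T_pf-T_qf|\le1-\tfrac qp\quad(0\le f\le1).\tag{2}$$

The *Lebesgue differentiation condition* says that for each bounded $f$, the average of $f$ over $B(x,r)$ tends to $f(x)$ as $r\downarrow0$, for almost every $x$.

Let $r_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$, which tends to $0$ with $p$ on the support. Then $T_pf(x)$ is a convex combination of the averages over the open and closed balls of radius $r_p(x)$, and an open-ball average is a limit of closed-ball averages. So if the ball averages of an integrable $f$ converge to $f$ almost everywhere, so does $T_pf$.

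## 3. Universal consistency of the selective $(k,k')$-nearest neighbor rule

This section states the criterion and its consequences. The proofs are in Appendices C–F.

### 3.1. A necessary and sufficient condition

A sample can mislead the rule by containing a surplus of points in places that many queries consult. We measure the cost of such a surplus in relative entropy. Let

$$\phi(u)=(1+u)\log(1+u)-u,\qquad u\ge0.$$

**Definition 3.1 (Planting cost).** For $0<p\le1$ and $0<\epsilon<1/2$, a bounded function $f\ge0$ is *$(p,\epsilon)$-effective* if $\int\min\{T_pf,1\}\ge\epsilon$. The *planting cost* is

$$J(p,\epsilon)=\inf\Big\{\int\phi(f):\ f\text{ is }(p,\epsilon)\text{-effective}\Big\}.$$

Here $f$ is the density of the surplus. The cost is the value of a convex program that depends only on $(\mathcal X,\rho,\mu)$.

**Theorem 3.2 (Exact criterion).** *Let $(\mathcal X,\rho,\mu)$ be any separable metric probability space and let $(k_n)$ be admissible. The rule is strongly consistent if and only if both of the following hold:*

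**(D)** *$\int|T_{p_n}\mathbf 1_A-\mathbf 1_A|\to0$ for every set $A$.*

**(S)** *For every $\epsilon\in(0,1/2)$,*

$$\sum_{j\ge0}\ \max_{n\in I_j}\ \exp\big(-nJ((1-\epsilon)p_n,\epsilon)\big)<\infty.$$

*Under (D) and (S), for every $\eta$, regular or not, almost surely*

$$\mathcal R_e(g_n)\to0,\qquad\mathcal R_a^2(g_n)\to0,\qquad\limsup_n\mathcal R_a^1(g_n)\le\mu(\eta^*=\tau).$$

*If (S) fails, there is a constant regular $\eta$ for which $\limsup_n\mathcal R_a^2(g_n)>0$ almost surely.*

No monotonicity of $(k_n)$ is assumed. The criterion involves neither $\tau$ nor $\mathcal Y$, so strong consistency at one threshold implies it at all thresholds. The proof of sufficiency also covers $\tau=1$.

### 3.2. Consistency under the Lebesgue differentiation condition

By Section 2.2, Lebesgue differentiation implies (D). It remains to decide which sequences always satisfy (S).

**Theorem 3.3 (Optimal growth of $k_n$).** *For an admissible sequence, consider the condition*

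$$\sum_{j\ge0}\max_{n\in I_j}e^{-Ck_n}<\infty\quad\text{for some }C<\infty.\tag{K}$$

*(a) If (K) holds, then (S) holds in every space. In particular, the rule is strongly consistent on every space satisfying the Lebesgue differentiation condition.*

*(b) If (K) fails, there is a compact space satisfying the Lebesgue differentiation condition on which the rule is not strongly consistent.*

*(c) The condition $\liminf k_n/\log\log n>0$ implies (K). For nondecreasing sequences it is equivalent to (K).*

### 3.3. Exponential convergence

Differentiating a slightly larger class of functions removes the growth condition altogether.

**Theorem 3.4.** *For any separable metric probability space, the following are equivalent.*

*(a) $T_pf\to f$ in measure as $p\downarrow0$, for every $f\ge0$ with $\int f\log(1+f)<\infty$.*

*(b) For every admissible $(k_n)$, every regular $\eta$ and every $\delta>0$, there is $c>0$ such that $\mathbb P[\mathcal R(g_n)>\delta]\le e^{-cn}$ for all large $n$.*

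Condition (a) holds whenever Lebesgue's theorem holds for integrable functions. This includes doubling measures and all measures on finite-dimensional normed spaces [11, Chapter 1], as well as atomic measures.

### 3.4. Beyond differentiation and regularity

We quantify the failure of (D) by the largest share of a neighborhood that a set can occupy around points outside it:

$$\theta=\sup\Big\{t\ge0:\ \limsup_n\mu\{x\notin A:T_{p_n}\mathbf 1_A(x)\ge t\}>0\text{ for some set }A\Big\}.$$

Applying the definition to $A$ and its complement shows that (D) is equivalent to $\theta=0$.

**Theorem 3.5.** *Assume (S); for instance, assume $\liminf k_n/\log\log n>0$.*

*(a) If $\tau>(1+\theta)/2$, then $\mathcal R_e(g_n)\to0$ almost surely for every $\eta$.*

*(b) If $\tau<(1+\theta)/2$, then $\limsup_n\mathcal R_e(g_n)>0$ almost surely for some $\eta$.*

Appendix F gives compact spaces with arbitrarily small positive $\theta$, so (a) applies to spaces without differentiation. We make no claim when $\tau=(1+\theta)/2$.

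Finally, the restriction to regular $\eta$ is needed, both here and in [14]. If $\eta_1\equiv\tau$, the central limit theorem gives $\mathbb E\mathcal R_a^1(g_n)\to1/2$. Changing the rule does not help.

**Proposition 3.6.** *Let $\mu$ be Lebesgue measure on $[0,1]$ and $\mathcal Y=\{1,2\}$. For every selective learning rule, randomized or not, there is an $\eta$ for which $\mathbb E[\mathcal R_a^1+\mathcal R_a^2]$ does not tend to $0$.*

## 4. Finite-sample bounds on risk functionals

Both bounds in this section hold on every separable metric probability space.

### 4.1. Upper bound

For sample size $n$ and $k$ neighbors, define the deviation and the bias by

$$d_{n,k}=\mathbb E_Q\sup_y|\hat\eta_y-T_{k/n}\eta_y(X)|,\qquad b(p)=\int\sup_y|T_p\eta_y-\eta_y|.$$

Put $D=d_{n,k}+b(k/n)$. Every label other than $\ell(x)$ has probability at most $1/2$. So Markov's inequality for $\sup_y|\hat\eta_y-\eta_y(X)|$ gives, for all $\Delta>0$,

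$$
\begin{gathered}
\mathcal R_e\le\frac D{\tau-1/2},\qquad
\mathcal R_a^1\le\mu(\tau\le\eta^*<\tau+\Delta)+\frac D\Delta,\\
\mathcal R_a^2\le\mu(\tau-\Delta<\eta^*<\tau)+\frac D\Delta.
\end{gathered}\tag{3}
$$

**Theorem 4.1.** *Let $N\ge1$ be an integer, $0<q\le1$ and $0<\epsilon<1/2$. For every $\eta$, with probability at least $1-e^{-NJ(q,\epsilon)}$,*

$$d_{n,k}\le15\epsilon+\frac6{\sqrt{Nq}}$$

*simultaneously for all $N/2\le n\le N$ and all $k\le n$ with $(1-2\epsilon)k/n\le q\le k/n$.*

*Proof outline.* In a general space, one training point may be a neighbor of far more than a fraction $k/n$ of the queries. Convex duality shows that, after discarding query mass $\epsilon$, its influence has an exponential moment controlled by $J$. A martingale inequality then applies. The full proof is in Appendix A.

### 4.2. Lower bound

The same cost bounds the probability of failure from below, even when labels are independent of instances.

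**Theorem 4.2.** *For $0<\epsilon<1/2$ there are $s\in(1/2,\tau)$ and $k_0$, depending only on $\tau$ and $\epsilon$, with the following property. Let $\eta_1\equiv s$, $\eta_2\equiv1-s$ and $k_0\le k\le n$. Let $\mathcal G$ be the $\sigma$-field of the last $\lfloor n/2\rfloor$ of the $n$ training pairs. Then the event*

$$A=\big\{\mathbb P[\mathcal R_a^2(g_n)\ge\epsilon/4\mid\mathcal G]\ge1/2\big\}$$

*satisfies*

$$\mathbb P(A)\ge\tfrac1{11}\exp\big(-nJ((1-\epsilon)k/n,\epsilon)\big).$$

Because $A$ depends only on the second half of the sample, these events are independent at well-separated sample sizes.

## List of Appendices

- Appendix A establishes properties of the planting cost and proves Theorem 4.1.
- Appendix B proves Theorem 4.2.
- Appendix C proves Theorem 3.2.
- Appendix D proves Theorem 3.3.
- Appendix E proves Theorem 3.4.
- Appendix F proves Theorem 3.5 and Proposition 3.6.

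## APPENDIX A: FINITE-SAMPLE UPPER BOUND

### A.1. Properties of the planting cost

The function $\phi$ is convex and strictly increasing with $\phi(0)=0$. Hence $\phi(cu)\le c\phi(u)$ for $0\le c\le1$. Its conjugate is $\Phi(v)=e^v-1-v$:

$$uv\le\phi(u)+\Phi(v)\quad(u,v\ge0),\qquad\text{with equality when }u=e^v-1.\tag{4}$$

For a weight $\psi:\mathcal X\to[0,1]$, define its *influence function at mass $p$* by

$$h(z)=\frac1p\int\psi(x)w_p(x,z)\,d\mu(x).$$

Then $0\le h\le1/p$, $\int h\le1$, and $\int fh=\int\psi\,T_pf$ for $f\ge0$.

**Lemma A.1.** *(a) The constant function $\epsilon$ is $(p,\epsilon)$-effective, so $J(p,\epsilon)\le\phi(\epsilon)$.*

*(b) If $p\le p'\le\min\{2p,1\}$, then $J(p',\epsilon/4)\le\frac12J(p,\epsilon)$.*

*(c) In every space, $J(p,\epsilon)/p\to\infty$ as $p\downarrow0$.*

*Proof.* Part (a) is immediate. For (b), let $f$ be $(p,\epsilon)$-effective. By (2), $T_{p'}(f/2)\ge\frac14T_pf$. So $f/2$ is $(p',\epsilon/4)$-effective, and $\phi(f/2)\le\phi(f)/2$.

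For (c), fix $\kappa>0$ and let

$$E=\{x:\ \mu(B(x,2r)\setminus\{x\})\le\kappa,\ \ \mu(B(x,r))>p\}.$$

Choose $r>0$ so that the first condition fails on mass at most $\epsilon/4$. For all sufficiently small $p\le\kappa$, the second also fails on mass at most $\epsilon/4$. Let $h$ be the influence function of $\mathbf 1_E$ at mass $p$.

We claim that $h\le2\kappa/p$. If $x\in E$ and $\rho(x,z)>r$, then $w_p(x,z)=0$. So if $h(z)>0$, there is $x_0\in E\cap B(z,r)$, and only points of $B(x_0,2r)$ contribute to $h(z)$. Therefore

$$p\,h(z)\le\kappa+\mu(\{x_0\})\,w_p(x_0,z)\le\kappa+\mu(\{x_0\})\,w_p(x_0,x_0)\le\kappa+p,$$

where the last step uses $\int w_p(x_0,\cdot)=p$. This proves the claim.

If $f$ is $(p,\epsilon)$-effective, then $\int fh=\int_ET_pf\ge\epsilon/2$. Take $\lambda=\epsilon p/(8\kappa)$, so that $\lambda h\le\epsilon/4$. Since $\Phi(v)\le v^2$ on $[0,1]$, we have $\int\Phi(\lambda h)\le\lambda\epsilon/4$. By (4),

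$$\int\phi(f)\ge\lambda\int fh-\int\Phi(\lambda h)\ge\frac{\lambda\epsilon}4=\frac{\epsilon^2p}{32\kappa}.$$

As $\kappa$ is arbitrary, (c) follows. ∎

**Lemma A.2 (Duality).** *Suppose $J=J(q,\epsilon)>0$, and put $\lambda=J/\epsilon$. There is a weight $\psi$ with $\int(1-\psi)\le\epsilon$ whose influence function at mass $q$ satisfies $\int\Phi(\lambda h)\le J$.*

*Proof.* Let $F$ be the convex set of bounded $f\ge0$ with $\int\phi(f)\le J$. For $f\in F$ and $0<c<1$ we have $\int\phi(cf)<J$, so $cf$ is not effective. Letting $c\uparrow1$ gives $\int\min\{T_qf,1\}\le\epsilon$.

The weights form a weakly compact convex subset of $L^2(\mu)$. Define

$$G(\psi,f)=\int(1-\psi+\psi\,T_qf),\qquad\text{so that}\qquad\min_\psi G(\psi,f)=\int\min\{T_qf,1\}.$$

We use the following minimax theorem [9]. If a function on a product of convex sets is affine in each variable and continuous in the first, and the first set is compact, then $\min\sup=\sup\min$. It yields a single $\psi$ with

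$$\int(1-\psi)+\int fh\le\epsilon\qquad\text{for all }f\in F.$$

Taking $f=0$ gives the first assertion.

For any bounded $f\ge0$, the function $cf$ lies in $F$ when $c=J/(J+\int\phi(f))$. Hence $\int fh\le\epsilon/c$, that is,

$$\lambda\int fh\le J+\int\phi(f).$$

Now take the bounded function $f=e^{\lambda h}-1$ and use the equality case of (4). ∎

### A.2. Proof of Theorem 4.1

We may assume $J=J(q,\epsilon)>0$. Take $\psi,h,\lambda$ from Lemma A.2.

Let $u(y)\in\ell^2(\mathcal Y\cup\{*\})$ have ones in coordinates $y$ and $*$, and zeros elsewhere. Put

$$\xi_i=q^{-1}\mathbf 1\{W_i\le q\}\,u(Y_i).$$

Given $X=x$, these vectors are i.i.d. Their mean $t(x)$ has $t_y(x)=T_q\eta_y(x)$ and $t_*(x)=1$, and their mean squared $\ell^2$ norm is $2/q$. Define

$$L_n=\Big\|\sum_{i\le n}(\xi_i-t(X))\Big\|_\infty,\qquad Z_n=\mathbb E_Q[\psi(X)L_n].$$

Bounding the supremum norm by the $\ell^2$ norm gives $\mathbb EZ_N\le\sqrt{2N/q}$.

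Let $\mathcal F_n$ be generated by the first $n$ training pairs. Jensen's inequality, applied to the average over $(X_{n+1},Y_{n+1},V_{n+1})$, shows that $(Z_n)$ is an $(\mathcal F_n)$-submartingale.

*Concentration.* Let $Z^{(i)}$ be $Z_N$ with $\xi_i$ replaced by $0$. It does not depend on $(X_i,Y_i)$, and

$$|Z_N-Z^{(i)}|\le\mathbb E_Q[\psi(X)\|\xi_i\|_\infty]=h(X_i).$$

Put $U_i=\mathbb E[Z_N-Z^{(i)}\mid\mathcal F_i]$. Then $|U_i|\le h(X_i)$ and

$$Z_N-\mathbb EZ_N=\sum_{i\le N}\big(U_i-\mathbb E[U_i\mid\mathcal F_{i-1}]\big).$$

Every bounded random variable $U$ satisfies

$$\mathbb Ee^{U-\mathbb EU}=e^{-\mathbb EU}\big(1+\mathbb EU+\mathbb E\Phi(U)\big)\le e^{\mathbb E\Phi(|U|)}.$$

Applying this conditionally to each $\lambda U_i$ gives

$$\mathbb Ee^{\lambda(Z_N-\mathbb EZ_N)}\le\exp\Big(N\int\Phi(\lambda h)\Big)\le e^{NJ}.$$

By Doob's inequality for $e^{\lambda Z_n}$, except with probability $e^{NJ-2\lambda\epsilon N}=e^{-NJ}$,

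$$\max_{n\le N}Z_n\le\sqrt{2N/q}+2\epsilon N.\tag{5}$$

*Comparison with the vote.* Fix $n,k$ as in the theorem. The counts $C_y=q\sum_{i\le n}(\xi_i)_y$ satisfy $|C_y-nq\,t_y|\le qL_n$, also for $y=*$. By (1), $|k\hat\eta_y-C_y|\le|k-C_*|$. Hence

$$|\hat\eta_y-t_y|\le2\Big(1-\frac{nq}k\Big)+\frac{2qL_n}k\le4\epsilon+\frac{2L_n}n.$$

By (2), $|t_y-T_{k/n}\eta_y|\le2\epsilon$. The integrand defining $d_{n,k}$ is also at most $1$. Splitting it with weights $1-\psi$ and $\psi$ gives

$$d_{n,k}\le\epsilon+6\epsilon+\frac{2Z_n}n\le7\epsilon+\frac{4Z_n}N.$$

The theorem follows from (5), since $4\sqrt2<6$. ∎

## APPENDIX B: LOWER BOUND

We prove Theorem 4.2. Put $\gamma=\epsilon(1-\epsilon)/48$. Since $\tau<1$, we can choose $s\in(1/2,\tau)$ with

$$\beta:=s+(1-s)\gamma-\tau>0.$$

Let $c_0=2/\gamma+1/\gamma^2+1/\beta^2$ and $k_0=8c_0$. Write $q=(1-\epsilon)k/n$, $J=J(q,\epsilon)$ and $m=\lfloor n/2\rfloor\ge n/3$.

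By Lemma A.1(a), there is a $(q,\epsilon)$-effective $f$ with

$$\int\phi(f)\le\min\{J+1/n,\ \phi(\epsilon)\}.$$

Jensen's inequality gives $\int f\le\epsilon$. Effectiveness implies that $E=\{T_qf\ge\epsilon/2\}$ has $\mu(E)\ge\epsilon/2$.

*Planting.* Let $P'$ have density $(1+f(x)\mathbf 1\{y=1\})/\zeta$ with respect to $P$, where $\zeta=1+s\int f\le2$. Direct calculation gives

$$\mathrm{KL}(P'\|P)=\frac{s\int\phi(f)-\phi(\zeta-1)}\zeta\le J+\frac1n.\tag{6}$$

A draw from $P'$ can be generated as follows. With probability $1/\zeta$ it is *ordinary*, that is, drawn from $P$. Otherwise it is *planted*: it has label $1$, and its location has law proportional to $f\mu$. Under $\mathbb P'$, let the first $n-m$ pairs be ordinary and let the last $m$ be drawn from $P'$, all independently.

*The vote under $\mathbb P'$.* Fix a query $x\in E$. In this step, probabilities are over both the sample and the priorities. Let $M_1$ and $M_0$ count the planted and ordinary points with $W_i\le q$. Each is a sum of independent Bernoulli variables, and

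$$\mathbb E'M_1=\frac{m\,s\,q\,T_qf(x)}\zeta\ge2\gamma k,\qquad\mathbb E'M_0\le nq=(1-\epsilon)k.$$

By Chebyshev's inequality, $M_1\ge\gamma k$ and $M_0\le(1-\gamma)k$, except with probability at most $(2/\gamma+1/\gamma^2)/k$.

On this event, at least $\gamma k$ of the $k$ nearest neighbors are planted. Indeed, by (1), either the neighbors include all $M_1$ planted points just counted, or they include at most $M_0$ ordinary points.

Now condition on the locations, types and priorities. Ordinary labels remain independent and equal $1$ with probability $s$. On the event above, the number of votes for label $1$ therefore has conditional mean at least $(\tau+\beta)k$ and variance at most $k$. A further application of Chebyshev's inequality shows that $g_n(x)\ne1$ has total probability at most $c_0/k\le1/8$.

Integrate over $E$ and apply Markov's inequality. With $\mathbb P'$-probability at least $3/4$,

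$$\Pr_Q[X\in E,\ g_n(X)=1]\ge\mu(E)/2\ge\epsilon/4.$$

The risk is defined by $P$, under which $\eta^*\equiv s<\tau$. Hence $\mathbb P'[\mathcal R_a^2(g_n)\ge\epsilon/4]\ge3/4$.

*Change of measure.* The conditional law of the sample given $\mathcal G$ is the same under $\mathbb P$ and $\mathbb P'$. So Markov's inequality gives $\mathbb P'(A)\ge1/2$. By the data processing inequality and (6),

$$\frac12\log\frac1{\mathbb P(A)}-\log2\le m\,\mathrm{KL}(P'\|P)\le\frac{nJ+1}2.$$

Thus $\mathbb P(A)\ge e^{-nJ}/(4e)\ge e^{-nJ}/11$. ∎

## APPENDIX C: THE EXACT CRITERION

**Lemma C.1.** *Under (S), $d_{n,k_n}\to0$ almost surely for every $\eta$.*

*Proof.* Fix $0<\epsilon<1/2$. For a block $I_j$, put $N=2^{j+1}$. Partition $I_j$ into classes according to the integer $i\ge0$ for which

$$(1-\epsilon)^{-i}\le Np_n<(1-\epsilon)^{-i-1}.$$

In a nonempty class, choose an index $m$ minimizing $p_m$, and set $q=(1-\epsilon)p_m$. Every $n$ in the class satisfies $(1-2\epsilon)p_n\le q\le p_n$, and $Nq\ge k_m/2$. By Theorem 4.1,

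$$d_{n,k_n}\le15\epsilon+6\sqrt{2/k_m}$$

throughout the class, except with probability $e^{-NJ(q,\epsilon)}$.

We bound the two halves of this exponent separately. Lemma A.1(b) gives

$$\tfrac12NJ(q,\epsilon)\ge mJ\big((1-\epsilon/4)p_m,\epsilon/4\big).$$

For large $j$, Lemma A.1(c) gives $J(q,\epsilon)\ge4q$ in every class, and so

$$\tfrac12NJ(q,\epsilon)\ge Np_m\ge(1-\epsilon)^{-i}.$$

The total failure probability in $I_j$ is therefore at most

$$\Big(\sum_{i\ge0}e^{-(1-\epsilon)^{-i}}\Big)\max_{n\in I_j}\exp\big(-nJ((1-\epsilon/4)p_n,\epsilon/4)\big).$$

This is summable in $j$ by (S). The Borel–Cantelli lemma gives $\limsup d_{n,k_n}\le15\epsilon$ almost surely. Let $\epsilon\downarrow0$ along a sequence. ∎

**Lemma C.2.** *Assume (S). Let $0<t<\theta$ and $0<s<1$ satisfy $s+(1-s)t>\tau$. There is a set $A$ such that, for $\eta_1=s+(1-s)\mathbf 1_A$ and $\eta_2=1-\eta_1$,*

$$\limsup_n\Pr_Q[X\notin A,\ g_n(X)=1]>0\quad\text{almost surely.}$$

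*Proof.* Choose $A$ so that the sets $E_n=\{x\notin A:T_{p_n}\mathbf 1_A(x)\ge t\}$ have $\limsup\mu(E_n)>0$. On $E_n$ we have $T_{p_n}\eta_1\ge s+(1-s)t$. So the probability in question is at least

$$\mu(E_n)-\frac{d_{n,k_n}}{s+(1-s)t-\tau}.$$

Apply Lemma C.1. ∎

**Proof of Theorem 3.2.**

*Sufficiency.* Uniform approximation by simple functions extends (D) to all bounded functions. Since $\sum_yT_p\eta_y=\sum_y\eta_y=1$,

$$b(p_n)\le2\sum_y\int(\eta_y-T_{p_n}\eta_y)_+.$$

Each term tends to $0$ and is bounded by $\int\eta_y$, which is summable in $y$. Hence $b(p_n)\to0$. Combine this with Lemma C.1 in (3), and let $\Delta\downarrow0$. This gives the three stated limits, and strong consistency follows.

*Necessity of (S).* Suppose the series diverges for some $\epsilon$, and take the constant $\eta$ of Theorem 4.2. Let $n_j\in I_j$ attain the $j$th maximum. Keep only the indices $j$ of one parity, chosen so that the series still diverges, and discard the finitely many with $k_{n_j}<k_0$.

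Let $A_j$ be the event of Theorem 4.2 for $(n_j,k_{n_j})$, and let $F_j=\{\mathcal R_a^2(g_{n_j})\ge\epsilon/4\}$. Then

$$\sum_j\mathbb P(A_j)=\infty,\qquad\mathbb P(A_j\cap F_j)\ge\tfrac12\mathbb P(A_j).$$

If $j'\ge j+2$, the event $A_{j'}$ involves only pairs with index greater than $n_{j'}/2>n_j$. So the $A_j$ are independent, and the later ones are jointly independent of $A_j\cap F_j$.

For $a\le j\le a'$, let $B_j=A_j\cap\bigcap_{j<j'\le a'}A_{j'}^c$. These events are disjoint, and $\mathbb P(B_j\cap F_j)\ge\frac12\mathbb P(B_j)$. Summing over $j$,

$$\mathbb P\Big(\bigcup_{a\le j\le a'}F_j\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{a\le j\le a'}A_j\Big)\longrightarrow\frac12\qquad(a'\to\infty).$$

Thus infinitely many $F_j$ occur with probability at least $1/2$. The risk is a symmetric function of the sample, so this probability equals $1$ by the Hewitt–Savage zero–one law.

*Necessity of (D).* By the previous step we may assume (S). If (D) fails, choose $0<t<\theta$, and then $s\in(1/2,\tau)$ with $s+(1-s)t>\tau$. The $\eta$ of Lemma C.2 is regular, and $\eta^*=s<\tau$ outside $A$. Hence $\limsup\mathcal R_a^2(g_n)>0$ almost surely. ∎

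## APPENDIX D: THE OPTIMAL NUMBER OF NEIGHBORS

### D.1. Proof of Theorem 3.3(a) and (c)

By Lemma A.1(c), $nJ((1-\epsilon)p_n,\epsilon)/k_n\to\infty$. So (K) implies (S), and (a) follows from Theorem 3.2.

If $k_n\ge c\log\log n$ eventually, the terms in (K) are $O(j^{-2})$ for $C=2/c$. Conversely, let $(k_n)$ be nondecreasing and satisfy (K). The terms $e^{-Ck_{2^j}}$ are nonincreasing and summable, so $je^{-Ck_{2^j}}\to0$. Thus $k_n\ge(\log j)/C$ for $n\in I_j$ and large $j$. This proves (c). ∎

### D.2. A family of compact spaces

Take integers $0=l_0<l_1<\cdots$. Say that $j$ has *stage* $a$ if $l_a\le j<l_{a+1}$. Choose strictly decreasing radii $R_j$, with $R_j\in(2^{-a-1},2^{-a}]$ when $j$ has stage $a$. The space has two kinds of points.

- A *leaf* is a sequence $x\in\{0,1\}^{\mathbb N}$. Its word is $x$ and its index is $\infty$.
- A *hub* is a pair $(u,j)$, where $j$ has stage $a$ and $u\in\{0,1\}^{l_a}$. Its word is $u$ and its index is $j$.

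Two distinct points are at distance $R_\iota$. If one word is a prefix of the other, $\iota$ is the smaller index. Otherwise $\iota$ is the length of the longest common prefix.

An *$a$-cell* consists of all points whose words begin with a given string of length $l_a$. Two facts follow directly from the definition. Distinct points share an $a$-cell exactly when their distance is at most $2^{-a}$. A point outside a cell is equidistant from all points of that cell.

To check the triangle inequality, take three distinct points and the largest $a$ for which they share an $a$-cell. If no two share an $(a+1)$-cell, all three distances lie in $(2^{-a-1},2^{-a}]$. Otherwise two of the distances are equal and the third is smaller. The inequality holds in both cases.

For each $a$ there are finitely many $a$-cells, and only finitely many points lie outside them. So every sequence has a subsequence that is constant or converges to a leaf. The space is compact.

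Let $\nu$ be fair coin-tossing measure on the leaves. Given numbers $\sigma_j\ge0$, put

$$\tilde\mu=\nu+\sum_{(u,j)}\sigma_j2^{-j}\delta_{(u,j)},\qquad\mu=\tilde\mu/\tilde\mu(\mathcal X).$$

The total mass will be finite in both applications. Let $s_a$ be the $\tilde\mu$-mass of all hubs of stage $a$.

Let $x$ be a leaf and let $j$ have stage $a$. The ball $B(x,R_j)$ consists of:

- the leaves and later-stage hubs whose words begin with the first $j$ digits of $x$;
- the stage-$a$ hubs $(u,j')$ with $u$ a prefix of $x$ and $j'\ge j$.

Its leaves have $\tilde\mu$-mass $2^{-j}$, and its hubs have $\tilde\mu$-mass

$$\sum_{j\le j'<l_{a+1}}\sigma_{j'}2^{-j'}+2^{-j}\sum_{a'>a}s_{a'}.\tag{7}$$

Every ball of positive radius around $x$ is one of these balls.

### D.3. Proof of Theorem 3.3(b)

Set $\sigma_j=2^{-a}$ when $j$ has stage $a$. Then $s_a\le2^{1-a}$, so $1\le\tilde\mu(\mathcal X)\le5$, and (7) is at most $2^{2-a}2^{-j}$.

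*Differentiation.* The share of hubs in a ball around a leaf tends to $0$ with the radius. For a bounded function, the averages over the leaves of these balls converge to its value at $\nu$-almost every leaf, by martingale convergence. At hubs, which are atoms, convergence is automatic. So the Lebesgue differentiation condition holds for any choice of $(l_a)$.

*Planting cost.* For $0<p\le1$, let $j=j(p)$ be the least integer with $5\cdot2^{-j}\le p$, and let $a$ be its stage. Then $2^{-j}>p/10$. For every leaf $x$ we have $\mu(B(x,R_j))\le p$, so $w_p(x,\cdot)=1$ on this ball.

Let $f=50\cdot2^a$ on the hubs of index $j$, and $f=0$ elsewhere. Each such ball contains one of these hubs, whose $\mu$-mass is at least $2^{-a-j}/5$. Hence $T_pf\ge1$ on the leaves, and $f$ is $(p,1/5)$-effective. There are $2^{l_a}$ hubs of index $j$, each of mass at most $p$. Therefore

$$J(p,1/5)\le C_a\,p,\qquad C_a:=2^{l_a}\phi(50\cdot2^a).\tag{8}$$

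The constant $C_a$ does not depend on $l_{a+1}$, which lets us make each stage as long as we like.

*Choice of stages.* Let $n_i$ minimize $k_n$ over $I_i$, and put $j_i=j(\frac45p_{n_i})$. Then $j_i\to\infty$. Since (K) fails, $\sum_ie^{-Ck_{n_i}}=\infty$ for every $C$. Given $l_a$, we can therefore choose $l_{a+1}$ so large that

$$\sum_{i:\ l_a\le j_i<l_{a+1}}e^{-C_ak_{n_i}}\ge1.$$

By (8), each stage contributes at least $1$ to the series in (S) with $\epsilon=1/5$. So (S) fails, and Theorem 3.2 completes the proof. ∎

## APPENDIX E: EXPONENTIAL CONVERGENCE

We prove Theorem 3.4. Note that $\int f\log(1+f)<\infty$ exactly when $\int\phi(f)<\infty$. Both implications pass through the property

$$\liminf_{p\downarrow0}J(p,\epsilon)>0\quad\text{for every }\epsilon\in(0,1/2).\tag{9}$$

*(a) implies (b).* Suppose (9) fails for some $\epsilon$. Choose $q_i\to0$ and $(q_i,\epsilon)$-effective functions $f_i$ with $\sum_i\int\phi(f_i)<\phi(\epsilon)$. Then $f=\sup_if_i$ satisfies $\int\phi(f)<\phi(\epsilon)$, so $\int f<\epsilon$ by Jensen's inequality. But (a) gives

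$$\epsilon\le\int\min\{T_{q_i}f,1\}\longrightarrow\int\min\{f,1\}<\epsilon,$$

a contradiction. So (9) holds.

Apply Theorem 4.1 with $N=n$ and $q=p_n$. For each $\epsilon$ there is $c>0$ such that $\mathbb P[d_{n,k_n}>16\epsilon]\le e^{-cn}$ for large $n$. Also (a) implies (D), so $b(p_n)\to0$. Statement (b) now follows from (3), choosing first $\Delta$ and then $\epsilon$ small enough.

*(b) implies (a).* Take $k_n=\lceil\sqrt n\,\rceil$, so that $p_{n+1}/p_n\to1$. By Borel–Cantelli the rule is strongly consistent, so (D) holds. By (2), it follows that $T_pf\to f$ in $L^1$ as $p\downarrow0$, for every bounded $f$.

For the $\eta$ of Theorem 4.2 and large $n$,

$$\mathbb P[\mathcal R_a^2(g_n)\ge\epsilon/4]\ge\tfrac1{22}\exp\big(-nJ((1-\epsilon)p_n,\epsilon)\big).$$

So (b) forces $\liminf_nJ((1-\epsilon)p_n,\epsilon)>0$ for every $\epsilon$. For each small $p$ there is a correspondingly large $n$ with $p\le(1-\epsilon/4)p_n\le2p$. Lemma A.1(b) then gives (9).

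Let $f\ge0$ have $\int\phi(f)<\infty$, and fix $\epsilon$. For large $M$, the tail $g=(f-M)_+$ satisfies

$$\int g\le\epsilon,\qquad\int\phi(g)<\liminf_{p\downarrow0}J(p,\epsilon).$$

For small $p$, no truncation of $g$ is $(p,\epsilon)$-effective. By monotone convergence, $\int\min\{T_pg,1\}\le\epsilon$. Since $f-g$ is bounded,

$$\limsup_{p\downarrow0}\int\min\{|T_pf-f|,1\}\le2\epsilon.$$

As $\epsilon$ is arbitrary, (a) follows. ∎

## APPENDIX F: BEYOND DIFFERENTIATION AND REGULARITY

### F.1. Proof of Theorem 3.5

(a) Choose $\theta<t<2\tau-1$ and a finite set $F\subseteq\mathcal Y$. Partition $\mathcal Y$ into the singletons of $F$ and the block $F^c$. For each block $B$, let $A_B=\{\sum_{y\in B}\eta_y>1/2\}$. For $y\in B$ we have $\eta_y\le\frac12+\frac12\mathbf 1_{A_B}$.

Since $t>\theta$, the sets

$$E_n=\bigcup_B\{x\notin A_B:T_{p_n}\mathbf 1_{A_B}(x)\ge t\}$$

have measure tending to $0$. Suppose $x\notin E_n\cup A_{F^c}$ and $y\ne\ell(x)$. Then $x\notin A_B$ for the block $B$ containing $y$, so $T_{p_n}\eta_y(x)\le(1+t)/2<\tau$. Consequently,

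$$\mathcal R_e(g_n)\le\mu(A_{F^c})+\mu(E_n)+\frac{d_{n,k_n}}{\tau-(1+t)/2}.$$

The last term vanishes almost surely by Lemma C.1. The first is at most $2P(Y\notin F)$, which can be made arbitrarily small.

(b) Choose $2\tau-1<t<\theta$, and then $s<1/2$ with $s+(1-s)t>\tau$. For the $\eta$ of Lemma C.2, $\ell=2$ outside $A$, so predicting $1$ there is an error. ∎

**Spaces with small positive $\theta$.** Fix $0<\sigma\le1/2$ and take $k_n=\lceil\sqrt n\,\rceil$. In Appendix D.2, let $l_{a+1}=l_a+a+1$. Set $\sigma_j=\sigma$ when $j=l_a+a$, and $\sigma_j=0$ otherwise. Then $s_a=\sigma2^{-a}$, and (7) is at most $2\sigma2^{-j}$.

For any set $A$, martingale convergence gives $\limsup_{p\downarrow0}T_p\mathbf 1_A(x)\le2\sigma$ at almost every leaf outside $A$. At atoms outside $A$ the limit is $0$. Thus $\theta\le2\sigma$.

When $j=l_a+a$, hubs occupy a share of at least $\sigma/(1+\sigma)$ in $B(x,R_j)$, for every leaf $x$. The mass of this ball does not depend on $x$. Since $p_{n+1}/p_n\to1$, inequality (2) gives $\theta\ge\sigma/(1+\sigma)>0$.

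### F.2. Proof of Proposition 3.6

Identify $\eta$ with $\eta_1$, and let $K=\{\eta\in L^2[0,1]:1/2\le\eta\le\tau\}$. With the weak topology, $K$ is compact and metrizable.

Let $c_n(\eta)$ be the probability that the rule, trained on $n$ pairs, makes a prediction at a random query. It is a finite sum, over label sequences, of integrals of a fixed bounded function against $\prod_{i\le n}\eta_{y_i}(x_i)$. Such an integral is weakly continuous on $K$ when the fixed function is a product of functions of one variable. These products span a dense subspace of $L^1([0,1]^n)$, so $c_n$ is continuous on $K$.

Put $c(\eta)=\mu(\eta=\tau)$. Then $|c_n(\eta)-c(\eta)|\le\mathbb E[\mathcal R_a^1+\mathcal R_a^2]$. If the proposition failed, $c$ would be a pointwise limit of continuous functions. By Baire's theorem, its points of continuity would be dense in $K$.

Fix $\eta\in K$. The functions $(1-t)\eta+t/2$ converge to $\eta$ as $t\downarrow0$, and $c$ vanishes on them.

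Next, divide $[0,1]$ into $m$ equal intervals. On each, replace $\eta$ by a function with values in $\{1/2,\tau\}$ and the same mean. These functions converge weakly to $\eta$ as $m\to\infty$, and on all of them

$$c=\frac{\int(\eta-1/2)}{\tau-1/2}.$$

So $c$ is discontinuous at every $\eta$ other than the constant $1/2$. This contradicts density. ∎
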